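# Sublinear Sample Complexity for Tuning PDHG on Fixed-Size Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known pseudo-dimension bound for tuning the step size and primal weight of the primal-dual hybrid gradient method (PDHG) is nearly linear in the iteration budget $T$, because every iteration might change the active set. We ask whether a linear program of fixed size can sustain so many changes at a convergent step size. The answer depends on how the program is written. First, if no variable has two finite bounds, as in standard form, then PDHG changes its active set only $O(T^{1-c})$ times, and the pseudo-dimension is $O(T^{1-c}\log T)$. Here $c>0$ depends only on the size $d$ of the program, and no condition number appears. We then show that the best possible $c$ lies between $2^{-O(d\log d)}$ and $2^{-\Omega(d)}$. Finally, we show that a single variable with two finite bounds raises the pseudo-dimension to $\Theta(T)$ at constant size.

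## 1 Introduction

PDHG [3] is the basic iteration of PDLP [1] and of related GPU solvers for linear programming (LP). Its speed depends on a step size $\eta$ and a primal weight $\omega$. Prasad and Sharma [10] study how many training instances are needed to learn these parameters. For $n$ variables and $m_1$ inequalities, they bound the pseudo-dimension of the iteration count, capped at $T$, by $O(T\log(m_1nT))$.

The factor $T$ arises because the projections in each iteration may subdivide the parameter space again. Yet at the usual step sizes PDHG repeats a single nonexpansive map. *Can this map keep making new projection decisions at a constant rate, on an LP that does not grow with $T$?* Liu, Lu and Ge [8] recently proved that the active set of a standard-form LP eventually settles. That does not answer the question, since the settling time depends on the data and can exceed any given budget.

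**Our contributions.** Call an LP *one-sided* if each variable has at most one finite bound. Equality and inequality rows are unrestricted, so every LP has a one-sided formulation. Let $d$ be the number of rows plus columns.

In Section 3, we prove that PDHG changes the active set of a one-sided LP only $O(T^{1-c_d})$ times in $T$ iterations. The bound is uniform over all data, including degenerate and infeasible instances. To our knowledge it is the first sublinear bound of this kind, and it gives the first sublinear pseudo-dimension bound for PDHG.

In Section 4, we construct small LPs on which PDHG reads out many bits of its primal weight. The results are summarized below, for fixed $d\ge54$.

| LP class | Lower bound on Pdim | Upper bound on Pdim |
|---|---|---|
| One-sided | $T^{1-2^{-\Omega(d)}}$ | $T^{1-2^{-O(d\log d)}}$ |
| Two-sided variables allowed (one suffices) | $\Omega(T)$ | $O(T)$ |

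Thus the worst-case order of growth changes when an upper bound on a variable is moved from the projection into the constraint matrix. One-sided LPs of size $O(\log\log T)$ already have pseudo-dimension $\Omega(T/\log^6T)$, so a polynomial saving is possible only at bounded size.

**Related work.** Appendix A discusses identification results, earlier lower bounds, and the origins of our techniques.

## 2 Problem Formulation and Background

We consider the problem of minimizing $c^\top x$ over $X=\{x\in\mathbb R^n:\ell\le x\le u\}$, subject to $(Kx)_i\ge q_i$ for the first $m_1$ rows and $(Kx)_i=q_i$ for the other $m_2$ rows. Bounds may be infinite. The *size* of the LP is $n+m_1+m_2$. Let $Y=\{y:y_{1:m_1}\ge0\}$. All arithmetic is exact.

**PDHG.** Put $A=\eta K$ and write the dual iterate as $\omega y_t$. The iteration is
$$
x_{t+1}=\operatorname{proj}_X\big(x_t+A^\top y_t-\eta c/\omega\big),\qquad
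y_{t+1}=\operatorname{proj}_Y\big(y_t-A\bar x_t+\eta q\big), \tag{1}
$$
where $\bar x_t=2x_{t+1}-x_t$. The *active set* at time $t\ge1$ records which bounds of $X\times Y$ are tight. A *switch* is a time $t\ge2$ whose active set differs from the preceding one. Throughout, $\bar\eta\in[3/4,1)$ is a fixed constant.

**Termination.** We use the test in [10], with a fixed tolerance $\varepsilon_{\rm tol}\in(0,1)$. Form $\lambda$ from the reduced cost $c-\omega K^\top y$ by zeroing positive entries with $\ell_i=-\infty$ and negative entries with $u_i=\infty$. Let $D=\omega q^\top y+\ell^\top\lambda^+-u^\top\lambda^-$. The test passes if:

- the norm of the row violations is at most $\varepsilon_{\rm tol}(1+\|q\|_2)$;
- $\|c-\omega K^\top y-\lambda\|_2\le\varepsilon_{\rm tol}(1+\|c\|_2)$;
- $|D-c^\top x|\le\varepsilon_{\rm tol}(1+|D|+|c^\top x|)$.

**Generalization.** Start PDHG at zero, and let $u_{\eta,\omega}$ be the first time the test passes, capped at $T$. Let $\mathcal U_d$ be the class $\{u_{\eta,\omega}:0<\eta\le\bar\eta,\ \omega>0\}$ on LPs of size at most $d$ with $\|K\|_2\le1$. Let $\mathcal U_d^{\rm one}$ be its restriction to one-sided LPs.

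The pseudo-dimension $\operatorname{Pdim}$ is the largest number of instances on which the class realizes every above/below pattern relative to some thresholds. With $O((\operatorname{Pdim}+\log(1/\delta))/\varepsilon^2)$ samples, all empirical means are within $\varepsilon T$ of their expectations with probability $1-\delta$ (see [10]).

## 3 Tuning PDHG on One-Sided LPs

We first state the structural result. Its full proof is in Appendix B.

**Theorem 1 (Switch bound).** *Let $c_d=\big(12(3d+10)^3\big)^{-2d}$. For every one-sided LP of size at most $d$, every starting point, every $\omega>0$, and every $\eta>0$ with $\eta\|K\|_2\le\bar\eta$, PDHG makes at most $C\,T^{1-c_d}$ switches in $T$ iterations. The constant $C$ depends only on $d$ and $\bar\eta$.*

*Proof sketch.* Each bound carries two nonnegative sequences: the distance to the bound and the correction made by the projection. The linear part of the iteration has no real eigenvalue in $(0,1)$. Together with nonnegativity, this prevents the joint amplitude of these sequences from decaying exponentially.

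If all bounds switch repeatedly in a short block, however, the iteration loses a definite fraction of a suitable energy. Such blocks must therefore be rare. In the other blocks some bound can be eliminated, and we induct.

The main difficulty is that a huge, weakly coupled part of the state can keep supplying energy. We split off this part and show that it acts as a slowly varying polynomial force. ∎

The next lemma converts switch bounds into generalization bounds.

**Lemma 2.** *Suppose that on each LP in a class of size at most $d$, all parameter settings together produce at most $I$ sequences of $T$ active sets. Then $\operatorname{Pdim}=O_d(\log I+\log T)$.*

*Proof.* Fix an LP and one of its $I$ sequences. Following that sequence makes the iterates polynomials of degree $O(T)$ in $\eta$ and $1/\omega$. The sequence is the true one exactly when each value before projection compares with its bounds as prescribed.

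Expand the positive parts and absolute values in the termination test into cases, and clear powers of $\omega$. Then $u_{\eta,\omega}$ is determined by the signs of $O_d(IT)$ polynomials of degree $O(T)$ in $(\eta,\omega)$.

By Warren's theorem in the form of [5], $m\ge2$ bivariate polynomials of degree at most $\Delta$ have at most $(4e\Delta m)^2$ sign vectors, zeros included. Shattering $N$ instances therefore requires $2^N\le O_d(N^2I^2T^4)$. ∎

**Theorem 3 (Pseudo-dimension upper bounds).** *For fixed $d$ and $\bar\eta$,*
$$
\operatorname{Pdim}(\mathcal U_d^{\rm one})=O(T^{1-c_d}\log T),\qquad \operatorname{Pdim}(\mathcal U_d)=O(T).
$$

*Proof.* There are at most $3^{dT}$ active-set sequences, and at most $(3^dT)^{S+1}$ with at most $S$ switches. Apply Lemma 2 and Theorem 1. ∎

**Remark 4 (Wide boxes).** Theorem 1 extends to two-sided variables whose ranges are not too narrow. Suppose all ranges have width at least $w$, and (1) has a fixed point within distance $R$ of the start. The squared step lengths sum to $O(R^2)$ [6], so the path has length $O(R\sqrt T)$.

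Cut time greedily into $O(1+R\sqrt T/w)$ intervals in which no variable touches both of its bounds. Theorem 1 applies to each interval. By concavity, there are $O\big(T^{1-c_d}(1+R\sqrt T/w)^{c_d}\big)$ switches in total.

## 4 Lower Bounds for Tuning the Primal Weight

Our lower bounds fix $\eta=3/4$ and vary only $\omega$. Say that $N$ LPs are *widely shattered* if, for every subset of them, some $\omega$ gives $u_{3/4,\omega}\le T/4$ on the subset and $u_{3/4,\omega}=T$ on its complement.

This property implies $\operatorname{Pdim}\ge N$, and it also rules out uniform convergence from small samples. Under the uniform distribution on these LPs, every sample of size at most $N/2$ admits an $\omega$ with training mean at most $T/4$ and expectation at least $T/2$.

**Theorem 5 (Pseudo-dimension lower bounds).** *For all $T$ above an absolute constant, there are widely shattered families of*

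1. *$N=\Omega(36^{-r}\,T^{1-2^{-r}})$ one-sided LPs of size at most $9r+42$, for every integer $r\ge1$;*
2. *$N=\Omega(T)$ LPs of size at most $54$, each with exactly one two-sided variable.*

*The implied constants are absolute. Each LP has an optimal solution and satisfies $\|K\|_2\le1$. At the shattering weights, PDHG makes at least $N$ switches on it in $T$ iterations.*

*Proof sketch.* PDHG can contain a spiral of period $h$ that survives for about $h^2$ steps. A clock of period about $h^2$ can restart this spiral after every tick, producing a clock of period $h$. Nesting $r$ spirals gives about $T^{1-2^{-r}}$ ticks. A narrow box gives $\Omega(T)$ ticks directly, since it detects the sign of a spiral long after the spiral has decayed.

Each tick applies three contracting reflections to a vector in the plane. The vector shrinks, but its slope follows a tent-like map. The weight $\omega$ sets the initial slope, and the $j$th LP terminates early exactly when the $j$th slope is negative. The full proof is in Appendix C. ∎

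Taking $r=\lfloor(d-42)/9\rfloor$ gives the first lower bound in the table. Taking $r=\lceil\log_2\log_2T\rceil$ gives $\Omega(T/\log^6T)$. Appendix C also shows that Theorem 1 fails for every $\bar\eta>1$.

## 5 Conclusions and Future Research

At a fixed size and with $\eta\|K\|_2$ bounded below one, tuning PDHG has sublinear pseudo-dimension on one-sided LPs and linear pseudo-dimension on general LPs. In both cases the reason is the number of times the active set can change.

These are statements about worst-case growth. The exponent $c_d$ is too small to improve sample sizes for large LPs, and our lower-bound instances are very badly scaled. We leave open the gap between $2^{-O(d\log d)}$ and $2^{-\Omega(d)}$, and the endpoint $\bar\eta=1$. Theorem 1 applies within each epoch of restarted PDHG with a constant step size, but our proof does not cover adaptive step sizes.

## A Additional Related Work

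**Active sets of PDHG.** Lu and Yang [9] and Díaz et al. [4] prove partial identification for degenerate problems. Liu and Lu [7] describe the spirals that PDHG follows between switches.

The closest result to Theorem 1 is the full identification theorem of Liu, Lu and Ge [8], whose time bounds depend on the instance. They use generating functions of the nonnegative iterates and projection corrections, with positive weights that prevent cancellation. Step 3 of Lemma 6 is a quantitative, finite-horizon form of that positivity idea. We also use the proximal-point form of PDHG [6] and the classical observability matrix of linear systems theory.

**Data-driven algorithm design.** Lemma 2 follows the piecewise-polynomial approach of [5, 10]. Bit extraction is a standard source of pseudo-dimension lower bounds [2]. Sharma [11] uses a clock coordinate and expanding maps to prove lower bounds for gradient descent on piecewise-quadratic, possibly discontinuous objectives. In our setting the problem is convex and has constant size, and the iteration is nonexpansive. The reflections we implement are over-relaxed projections in the sense of [12].

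## B Proofs and Additional Details from Section 3

Notation is local to each appendix. We write $|\cdot|$ for the Euclidean norm and $E$ for the forward shift of sequences.

### B.1 Runs

Fix $d$ and $B\ge1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on these two numbers. Put $N=3d+10$.

Let $\Omega$ be a skew-symmetric operator with $\|\Omega\|\le B$ on a Euclidean space of dimension at most $d$. Let $C$ map this space to $\mathbb R^\nu$, with $|s|/B\le|C^\top s|\le B|s|$ for all $s$. Let $b$ be any vector. A *run* of length $L$ with $\nu$ *walls* is a sequence $(\xi_t,s_t)_{t=1}^L$ satisfying
$$
(I+\Omega)\xi_t=\xi_{t-1}+b+C^\top s_t\quad(t\ge2),\qquad v_t:=C\xi_t\ge0,\quad s_t\ge0,\quad\langle v_t,s_t\rangle=0. \tag{2}
$$
Wall $i$ switches when $v_{t,i}$ changes between zero and positive.

PDHG on a one-sided LP is a run. To see this, put $z_t=(x_t,y_t)$ and let $\sigma_t$ be $z_t$ minus its value before projection. Then (1) reads
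$$
M(z_t-z_{t-1})+Sz_t=\begin{pmatrix}-\eta c/\omega\\ \eta q\end{pmatrix}+\sigma_t,\qquad
M=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix},\quad S=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix}.
$$
The eigenvalues of $M$ lie in $[1-\bar\eta,2]$. Let $D$ select the bounded coordinates, with sign $-1$ for upper bounds, and let $z^\circ$ make all bounds tight. Then (2) holds with
$$
\xi_t=M^{1/2}(z_t-z^\circ),\quad \Omega=M^{-1/2}SM^{-1/2},\quad C=DM^{-1/2},\quad s_t=D\sigma_t,\quad B=1/(1-\bar\eta).
$$

### B.2 The amplitude changes at most polynomially

Define the *amplitude* $a_t=\sum_{j=0}^d(|v_{t+j}|+|s_{t+j}|)$.

**Lemma 6.** *Every run of length $L$ has the following properties.*

*(a) $a_t\asymp a_{t+1}$ for $2\le t<L-d$.*

*(b) If $R$ exceeds a constant, $t,u\in[R^N,L-2d]$ and $|t-u|\le R$, then $a_u\le R^Na_t$.*

*Proof.* Define
$$
P(\lambda)=(\lambda-1)\det(\lambda(I+\Omega)-I),\qquad H(\lambda)=\lambda C(\lambda(I+\Omega)-I)^{-1}C^\top,\qquad Q=PH.
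$$
Both $P$ and $Q$ are polynomials of degree at most $d+1$ with bounded coefficients. Multiplying (2) by the adjugate of $E(I+\Omega)-I$, and then by $(E-1)C$, gives
$$
P(E)v_t=Q(E)s_t\qquad(1\le t<L-d). \tag{3}
$$
Since $\Omega$ is skew, every root of $P$ has the form $1/(1+i\beta)$ with $\beta$ real. Such a number satisfies
$$
|\lambda|^2+|\lambda-1|^2=1. \tag{4}
$$

**Step 1: growth.** Fix $t$. Let $\xi'$ solve the equation in (2) with $s\equiv0$ and $\xi'_t=\xi_t$, and put $v'=C\xi'$. Then $|v'_{t+j}|\lesssim a_t$ for $j\le d$, and $P(E)v'=0$. The roots of $P$ lie in the closed unit disc, so solving one linear factor at a time gives $|v'_{t+j}|\lesssim(j+1)^da_t$ for all $j\ge0$.

Set $\zeta=\xi-\xi'+C^\top(CC^\top)^{-1}v'$. Then $C\zeta=v$, $|\zeta_t|\lesssim a_t$, and
$$
(I+\Omega)\zeta_u=\zeta_{u-1}+C^\top s_u+O\big((u-t+1)^da_t\big).
$$
Taking the inner product with $\zeta_u$ eliminates $\Omega$ and $s_u$. Hence $|\zeta_u|\le|\zeta_{u-1}|+O((u-t+1)^da_t)$. Summing bounds $v_u$, and the displayed equation then bounds $s_u$. We obtain
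$$
a_u\lesssim(u-t+1)^{d+1}a_t\qquad(t\le u\le L-d). \tag{5}
$$

**Step 2: decay in one step.** We have $|P(0)|=1$ and $H(\lambda)=-\lambda CC^\top+O(\lambda^2)$. The lowest-order terms of (3) therefore give
$$
|v_t+CC^\top s_{t+1}|\lesssim|v_{t+1}|+\sum_{j=2}^{d+1}(|v_{t+j}|+|s_{t+j}|).
$$
Since $\langle v_t,s_{t+1}\rangle\ge0$, taking the inner product with $s_{t+1}$ shows that the left side is $\gtrsim|s_{t+1}|$, and hence also $\gtrsim|v_t|$. Using this at $t$ gives $|v_t|\lesssim a_{t+1}$. Using it at $t-1$ gives $|s_t|\lesssim|v_t|+a_{t+1}$.

With (5), this proves (a). Fix a constant $\lambda_0\in(0,1/2)$ such that $a_{t+1}\ge\lambda_0a_t$.

**Step 3: a certificate for each decay rate.** Fix $\lambda\in[\lambda_0,1-1/R]$ and put $\mu=1/\lambda-1\in[1/R,1/\lambda_0]$. Then $H:=H(\lambda)=C(\Omega-\mu I)^{-1}C^\top$. Thus $\|H\|\lesssim R$, $|P(\lambda)|\gtrsim R^{-d-1}$, and
$$
-\langle s,Hs\rangle=\mu\,|(\Omega-\mu I)^{-1}C^\top s|^2\gtrsim|s|^2/R.
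$$
For any $v,s\ge0$, it follows that $|s|\lesssim R|v-Hs|$ and then $|v|\lesssim R^2|v-Hs|$. So the convex set $\{v-Hs:v,s\ge0,\ \|(v,s)\|_1=1\}$ has distance $\gtrsim R^{-2}$ from zero. By separation, there is a unit vector $f$ with
$$
\langle f,v-Hs\rangle\gtrsim R^{-2}(|v|+|s|)\qquad\text{for all }v,s\ge0.
$$

Write $P(E)=P(\lambda)+(E-\lambda)P_1(E)$, and define $Q_1$ likewise. Put
$$
\Phi_t=-\operatorname{sign}(P(\lambda))\,\langle f,P_1(E)v_t-Q_1(E)s_t\rangle.
$$
Then $|\Phi_t|\lesssim a_t$, and (3) gives $\Phi_{t+1}-\lambda\Phi_t=|P(\lambda)|\langle f,v_t-Hs_t\rangle$. Let $\Psi_t$ be a small constant multiple of $\Phi_t+\dots+\Phi_{t+d}$. For indices up to $L-2d$,
$$
|\Psi_t|\le a_t,\qquad\Psi_{t+1}\ge\lambda\Psi_t+\varepsilon a_t. \tag{6}
$$
Here $\varepsilon\asymp R^{-d-3}$ is independent of $\lambda$, and we may take $\varepsilon\le\lambda_0/2$.

**Step 4: improving the rate.** Say that $\lambda$ *holds from* $t_0$ if $a_u\ge\varepsilon\lambda^{u-t}a_t$ whenever $t_0\le t\le u\le L-2d$. The rate $\lambda_0$ holds from time $2$. By (6), once $\Psi$ is nonnegative it stays so, and $\lambda$ holds from that time.

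Suppose $\lambda'$ holds from $t_0$, and let $\lambda'\le\lambda\le\lambda'+\varepsilon/2$. Suppose the certificate $\Psi$ for $\lambda$ is negative at times $t_0,\dots,t_0+j+1$. For $t_0\le t\le t_0+j$, (6) gives $\varepsilon a_t\le|\Psi_t|$ and $|\Psi_{t+1}|\le(\lambda-\varepsilon)|\Psi_t|$. Therefore
$$
\varepsilon^2(\lambda')^ja_{t_0}\le\varepsilon a_{t_0+j}\le(\lambda-\varepsilon)^ja_{t_0}.
$$
As $a_{t_0}\ge|\Psi_{t_0}|>0$, we get $\varepsilon^2\le(1-\varepsilon/2)^j$. So $\lambda$ holds from $t_0+O(\varepsilon^{-2})$.

After $O(1/\varepsilon)$ such improvements, the rate $1-1/R$ holds from time $O(R^{3d+9})$. From then on, $a_t\lesssim R^{d+3}a_u$ for $t\le u\le t+R$. Together with (5), this proves (b). ∎

### B.3 Blocks in which every wall switches are rare

Let $Z\xi=(C\xi,C\Omega\xi,\dots,C\Omega^{d-1}\xi)$. Directions on which $Z$ is small are nearly invisible to the walls. Divide time into consecutive blocks of length $k$, and call a block *busy* if every wall switches at least three times within it.

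**Lemma 7.** *Let $k$ exceed a constant and let $L\ge k^{12N^3}$. Consider a run of length at most $L$ with $\nu\ge1$. If $Z|_{\ker C}$ has no singular value in $(1/L,1/k]$, then the busy blocks cover $O(L/k)$ times.*

*Proof.* Set
$$
J=k^N,\qquad\theta=J^{-2N},\qquad R=\theta^{-3},\qquad\text{so that }L\ge R^{2N}.
$$
Discard the first $O(R^N)$ and last $O(J)$ times, so that Lemma 6 applies wherever it is used below. This discards $O(L/k)$ times. Divide the rest into windows of $J/k$ blocks. It suffices to show that busy blocks cover $O(J/k)$ times of each window $\mathcal I$.

Let $a_*$ be the $(J/k)$th smallest amplitude in $\mathcal I$. If $a_*=0$, Lemma 6(a) shows that $\mathcal I$ has no switches. So assume $a_*>0$. By Lemma 6(b),
$$
a_t\lesssim J^Na_*\ \text{ within distance }O(1)\text{ of }\mathcal I,\qquad a_t\lesssim R^Na_*\ \text{ at the }(d+1)R\text{ times before }\mathcal I. \tag{7}
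$$

**Step 1: splitting the state.** Let $W\subseteq\ker C$ be spanned by the right singular vectors of $Z|_{\ker C}$ with singular value at most $1/L$. Let $\Pi$ be the orthogonal projection onto $W^\perp$, so $C\Pi=C$.

The component of any $\xi$ orthogonal to $\ker C$ has norm $\lesssim|C\xi|\le|Z\xi|$. Its component $\xi_0$ in $\ker C$ therefore satisfies $|Z\xi_0|\lesssim|Z\xi|$. The gap in the singular values gives
$$
|\Pi\xi|\lesssim k|Z\xi|. \tag{8}
$$
By Cayley–Hamilton, $|Z\Omega\xi|\lesssim|Z\xi|$. Applying (8) to $\Omega\xi$ for $\xi\in W$, and using skew symmetry, we get
$$
\|\Pi\Omega(I-\Pi)\|=\|(I-\Pi)\Omega\Pi\|\lesssim k/L. \tag{9}
$$

For two times $t,u$, the differences $\delta_j=\xi_{t-j}-\xi_{u-j}$ satisfy $\delta_{j+1}=(I+\Omega)\delta_j-C^\top(s_{t-j}-s_{u-j})$. With Lemma 6(a), this gives $|C(I+\Omega)^j\delta_0|\lesssim a_t+a_u$ for $j<d$. Hence $|Z\delta_0|\lesssim a_t+a_u$, and (8) gives $|\Pi(\xi_t-\xi_u)|\lesssim k(a_t+a_u)$.

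Define
$$
w_t=\Pi(\xi_t-\xi_{t-1}),\qquad G_t=\Pi\Omega(I-\Pi)\xi_t,\qquad g_t=G_t-G_{t-1}.
$$
Projecting (2) gives $w_t+\Pi\Omega\Pi\xi_t+G_t=\Pi b+C^\top s_t$. Consequently,
$$
|w_t|+|g_t|\lesssim ka_t,\qquad|G_t-G_u|\lesssim k(a_t+a_u), \tag{10}
$$
$$
w_t-w_{t-1}+\Pi\Omega w_t+g_t=C^\top(s_t-s_{t-1}),\qquad Cw_t=v_t-v_{t-1}. \tag{11}
$$

**Step 2: the force $G$ is nearly a polynomial.** Put $h_t=(I-\Pi)(\xi_t-\xi_{t-1})$, so that $g_t=\Pi\Omega h_t$. Let $\Omega_W$ be the compression of $\Omega$ to $W$. By (2), (9) and (10),
$$
h_t=(I+\Omega_W)^{-1}h_{t-1}+O(k^2a_t/L).
$$
Let $\chi$ be the characteristic polynomial of $(I+\Omega_W)^{-1}$. Its roots satisfy (4). Cayley–Hamilton and (9) give
$$
|\chi(E)g_t|\lesssim k^3a_t/L^2\le a_t/L.
$$

If a root has $|\lambda-1|>\theta$, then $|\lambda|\le1-\theta^2/2$ by (4). In that case every sequence $F$ satisfies
$$
|F_t|\le e^{-\theta^2R/2}|F_{t-R}|+2\theta^{-2}\max_{t-R\le u<t}|(E-\lambda)F_u|.
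$$
Use this to remove these roots from $\chi$ one at a time, and call the remaining factor $\chi_1$. By (7) and (10), within distance $O(1)$ of $\mathcal I$ we have
$$
|\chi_1(E)g_t|\lesssim\theta^{-2d}R^N\big(L^{-1}+ke^{-1/(2\theta)}\big)a_*\lesssim J^{-d-1}a_*.
$$
The coefficients of $\chi_1(E)-(E-1)^{\deg\chi_1}$ are $O(\theta)$, and $\theta|g_t|\lesssim kJ^{-N}a_*\le J^{-d-1}a_*$. Since $\deg\chi_1\le d$, we conclude that $|(E-1)^{d+1}G_t|\lesssim J^{-d-1}a_*$.

By the discrete Taylor formula, there is a vector polynomial $p$ of degree at most $d$ such that, on $\mathcal I$,
$$
|G_t-p(t)|\lesssim a_*,\qquad|g_t-(p(t)-p(t-1))|\lesssim a_*/J.
$$
At least $J/k$ times in $\mathcal I$ have $a_t\le a_*$. Choose $d+1$ of them at mutual distances $\gtrsim J/k$. By (10), the values of $p$ at these times differ by $O(ka_*)$. Their Lagrange basis polynomials have derivatives $O(k^d/J)$ within distance one of $\mathcal I$. Therefore
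$$
|g_t|\lesssim\Lambda/J\quad(t\in\mathcal I),\qquad\text{where }\Lambda=k^{d+1}a_*. \tag{12}
$$

**Step 3: an energy budget.** Complementarity gives $\langle v_t-v_{t-1},s_t-s_{t-1}\rangle\le0$. Put $e_t=|w_t-w_{t-1}|$ and $V_t=|w_t|^2+\Lambda^2$. Taking the inner product of (11) with $w_t$ and using (12), we get
$$
V_t-V_{t-1}+e_t^2\le2|g_t||w_t|\lesssim V_t/J.
$$
Thus $\log(V_{t-1}/V_t)\ge\log(1+e_t^2/V_t)-O(1/J)$. By (7) and (10), $\Lambda^2\le V_t\lesssim J^{2N}\Lambda^2$. Summing gives
$$
\sum_{t\in\mathcal I}\log(1+e_t^2/V_t)\lesssim\log k. \tag{13}
$$

**Step 4: charging the busy blocks.** Consider a busy block, and let $\alpha$ be its largest amplitude. Blocks with $\alpha<a_*$ cover fewer than $J/k$ times, so assume $\alpha\ge a_*$.

Each coordinate of $v$ and of $s$ vanishes at two distinct times in the block. A real sequence of length $k$ with two zeros is bounded by $k^2$ times its largest absolute second difference. Differencing (11) and using Lemma 6(a), we obtain
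$$
\alpha\lesssim k^2\big(\max_te_t+\Lambda/J\big),
$$
where the maximum is over the block. Since $k^2\Lambda/J\le a_*/k$, some time in the block has $e_t\gtrsim\alpha/k^2$. At that time, $V_t\lesssim k^{2d+2}\alpha^2$ by (10).

The block therefore contributes $\gtrsim k^{-2d-6}$ to (13). All such blocks together cover $O(k^{2d+7}\log k)=O(J/k)$ times. ∎

### B.4 Proof of Theorem 1

Let $F_r(L)$ be the largest number of switches in a run of length at most $L$ that has a subspace $W\subseteq\ker C$ with
$$
\|Z|_W\|\le1/L,\qquad\nu+d-\dim W\le r.
$$
Runs without walls have no switches, so $F_0=0$. Every run qualifies for $r=2d$ with $W=0$. Put $\kappa=1/(12N^3)$ and $k=\lfloor L^\kappa\rfloor$. We claim that, for $L$ above a constant,
$$
F_r(L)\lesssim\frac Lk\big(F_{r-1}(k)+1\big). \tag{14}
$$

Suppose first that $Z|_{\ker C}$ has a singular value in $(1/L,1/k]$. By the min-max principle, it has at least $\dim W+1$ singular values that are at most $1/k$. Each block is then a run counted by $F_{r-1}(k)$, and (14) follows.

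Otherwise Lemma 7 handles the busy blocks. Every other block splits into at most three pieces on which some wall $i$ does not switch. Let $c_i$ be row $i$ of $C$. We remove this wall from each piece as follows.

- If $v_i>0$ on the piece, then $s_i=0$. Deleting row $i$ gives a run with one fewer wall.
- If $v_i=0$ on the piece, then $\xi_t\in c_i^\perp$. Project (2) onto $c_i^\perp$ and delete row $i$. The new operator $\Omega'$ is skew with norm at most $B$. The new map $C'$ satisfies the same bounds as $C$, because $|C'^\top s|$ is the minimum of $|C^\top\tilde s|$ over extensions $\tilde s$ of $s$ to coordinate $i$.

In both cases $W$ lies in the new kernel. In the first case $\|Z|_W\|$ does not increase. In the second, induction on $j<d$ gives $\Omega'^j\xi=\Omega^j\xi+O(|Z\xi|)$ for $\xi\in W$. The new norm $\|Z'|_W\|$ is then $O(1/L)\le1/k$. So each piece is counted by $F_{r-1}(k)$, which proves (14).

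Induction on $r$ gives $F_r(L)\lesssim L^{1-\kappa^r}$. Taking $r=2d$ and $L=T$ proves the theorem. ∎

## C Proofs and Additional Details from Section 4

### C.1 Cascades

A *cascade* is an ordered list of blocks. Each block has primal and dual variables, which we call *nodes*, and follows
$$
x_{t+1}=\operatorname{proj}(x_t+A^\top y_t+\text{input}),\qquad y_{t+1}=\operatorname{proj}(y_t-A\bar x_t+\text{input})
$$
with its own matrix $A$. A primal input is an affine function of the values $y_t$ in earlier blocks. A dual input is an affine function of the values $\bar x_t$ in earlier blocks.

Dual nodes are free or nonnegative and start at zero. Primal nodes start within their bounds, at zero unless stated otherwise. *At weight $\omega$*, the constant terms of primal inputs are divided by $\omega$. The default weight is $1$.

**Lemma 8.** *For every cascade and $\eta>0$, there are LPs indexed by $\delta>0$, with one row or column per node, having the following properties as $\delta\to0$. The norm $\|\eta K\|_2$ tends to the largest norm of a block matrix. For all $\omega$ and $t$, the iterates (1) from zero and their values before projection tend to those of the cascade at weight $\omega$, after a translation and positive rescaling of coordinates independent of $\omega$ and $t$.*

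*Proof.* Multiply the variables, bounds and constants of block $i$ by $\delta^i$. Realize an input coefficient $\gamma$ from block $i$ to block $j>i$ by a matrix entry $\pm\gamma\delta^{j-i}$. In the original units, this entry also creates a reverse input, with coefficient of magnitude $|\gamma|\delta^{2(j-i)}$. Both the entry and the reverse coefficient tend to zero, and the updates are continuous.

Finally, translate the primal variables so that they start at zero. This changes only their bounds and $q$. ∎

A nonnegative dual node $g$ *inhibits* a later nonnegative primal node $x$ if $x_{t+1}$ is set to zero whenever $g_t>0$. For finitely many trajectories of finite length, adding the input $-\Gamma g_t$ with large $\Gamma$ realizes this rule exactly. It also makes the inhibited values strictly negative before projection. We use the rule in the design and choose these coefficients afterward.

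### C.2 Clocks

For positive integers $h,w$, put $\vartheta=\pi/(6h)$, $\varphi=\sin\vartheta\ge1/(2h)$ and $\rho=\cos\vartheta$. The block $\operatorname{Osc}(h,w)$ is
$$
x_{t+1}=[x_t+\varphi(1-y_t)]^+,\qquad y_{t+1}=[y_t+\varphi(\bar x_t-\varphi w)]^+.
$$
We use only $w=8h^2$ and $(h,w)=(1,1)$. Started from zero without inhibition, the block has $(x_t,y_t)=(\varphi t,0)$ for $t\le w-1$. At time $t=w-1+j$, the addition formulas give
$$
x_t=\varphi w+\rho^j\sin((j-1)\vartheta),\quad y_t=1-\rho^j\cos(j\vartheta),\quad\bar x_t=\varphi w+\rho^j\sin((j+1)\vartheta). \tag{15}
$$
No projection interferes with (15). Indeed, $y_t\in(0,2)$ for $j\ge1$. If $w=8h^2$, then $\varphi w\ge1$. If $h=w=1$, then $\varphi w=1/2$, the sine in $x_t$ is nonnegative for $1\le j\le7$, and $\rho^j<1/2$ for $j\ge8$.

An inhibited step sets $x$ to zero and lowers $y$ by at least $\varphi^2w$, or to zero. So one inhibited step resets $\operatorname{Osc}(h,8h^2)$ to $(0,0)$, and eight reset $\operatorname{Osc}(1,1)$.

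A *rest* of a nonnegative dual signal is a maximal interval of times at which it is zero. A *pulse* is a maximal interval at which it is positive. The signal is a *$(P,M)$-clock* if all its rests have length at least $P$, and at least $M$ rests have their first $P$ times in $[0,T/4]$.

**Lemma 9.** *If $h$ is a positive multiple of $4$ and $18h^2\le P$, then three more one-sided nodes turn a $(P,M)$-clock into a $(3h,Mh/4)$-clock.*

*Proof.* Let the clock inhibit $\operatorname{Osc}(h,w)$ with $w=8h^2$, and add the dual node
$$
p_{t+1}=[p_t+\bar x_t-\varphi w-1/2]^+.
$$
The oscillator is at $(0,0)$ at the start of every rest. The input of $p$ is negative during inhibited steps and during the first $w-1$ steps of a rest. By (15), the subsequent inputs are
$$
\rho^{i-1}\sin(i\vartheta)-1/2,\qquad i=1,2,\dots
$$

Consider one period, with $i$ taken modulo $12h$. The positive inputs lie in $h<i<5h$ and sum to less than $2h$. They are consecutive, because $\rho^i\sin(i\vartheta)$ is log-concave where the sine is positive. The inputs for $6h\le i\le12h$ are at most $-1/2$. So each period contains at most one pulse, and $p=0$ after each step with $10h\le i\le13h$.

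In the first $h/4$ periods, $\rho^{i-1}\ge1-\pi^2/24>1/2$, so each contains a pulse. For $i>6h^2$ we have $\rho^{i-1}\le e^{-\pi^2/12}<1/2$, so no pulse begins. All pulses therefore end within $14h^2+12h\le P-3h$ steps of the start of the rest.

Hence all rests of $p$ have length at least $3h$, and each counted rest of the old clock supplies $h/4$ counted rests of $p$. ∎

**A one-sided clock.** The zero signal is a $(\lfloor T/4\rfloor,1)$-clock. Apply Lemma 9 with the largest allowed $h$ up to $r$ times, stopping early if $P<10^4$. When $P\ge10^4$, we have $h\ge20$ and $h^2\ge P/27$. The new parameters then satisfy
$$
60\le P'\le\sqrt P,\qquad P'M'\ge PM/36.
$$
At the end, $60\le P\le\max(10^4,T^{2^{-r}})$. With at most $3r$ nodes we obtain $M=\Omega(36^{-r}T^{1-2^{-r}})$ and $M\ge5$.

**A clock with one box.** Run $\operatorname{Osc}(3,72)$ without inhibition. Add a primal node $b\in[0,1]$ with input $\Gamma(y_t-1)$. For large $\Gamma$, throughout the horizon, this node moves to $1$ if $y_t>1$, moves to $0$ if $y_t<1$, and otherwise stays put. By (15), it rises once every $36$ steps and remains at $1$ for $18$ steps.

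The dual node $p_{t+1}=[p_t+\bar b_t-3/2]^+$ has a pulse of length one at each rise and is otherwise zero. These four nodes give a $(35,\Omega(T))$-clock.

### C.3 Extracting one bit per rest

Fix either clock, so that $P\ge35$.

**Gates.** Let the clock inhibit $\operatorname{Osc}(1,8)$, whose dual node we call $\alpha$. Let $\alpha$ inhibit $\operatorname{Osc}(1,1)$, whose dual node we call $\beta$. Suppose a rest of the clock is $[t',t)$ and the next rest starts at $t''$. By (15) and the reset times:

- $\alpha$ is positive on $[t'+8,t]$ and zero on $[t+1,t''+7]$;
- within $[t'+8,t''+8]$, the zeros of $\beta$ form an interval that begins by $t'+16$ and ends at $t+1$.

So the two gates take turns being zero. Each turn lasts at least six steps, and consecutive turns overlap only at $t+1$.

**Memory.** The memory block has two free dual nodes $z\in\mathbb R^2$ and three nonnegative primal nodes. Its matrix is $\frac12[a_1\ a_2\ a_3]$, where
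$$
a_1=(1,0),\qquad a_2=(0,1),\qquad a_3=-(3,1)/\sqrt{10}.
$$
This matrix has norm $1/\sqrt2<3/4$. Let $\alpha$ inhibit the first two primal nodes, and let $\beta$ inhibit the third.

Suppose node $i$ is released at zero and acts alone. If $\langle a_i,z\rangle\le0$, nothing moves. If $\langle a_i,z\rangle=1$, the next six steps are:

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Node $i$ | $1/2$ | $3/4$ | $3/4$ | $9/16$ | $9/32$ | $0$ |
| $\langle a_i,z\rangle$ | $1/2$ | $0$ | $-3/8$ | $-9/16$ | $-9/16$ | $-27/64$ |

Nothing moves afterward. By homogeneity, a turn multiplies the $a_i$-component of $z$ by $-27/64$ if that component is positive.

Nodes 1 and 2 act independently because $a_1\perp a_2$. At the overlap step, node 3 has finished and receives a negative increment, so it stays at zero.

Give $z$ the external inputs $(-1,-2\sigma)$ at step $0$ and $(0,\sigma)$ at step $1$, where $\sigma\ge0$. Since $z_0=0$ and $\beta>0$ on $[1,8]$, no primal memory node moves during these steps. Thus $z=-(1,\sigma)$ when node 3 begins its first full turn.

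That turn sends $-(1,\sigma)$ to $(179+273\sigma,\,273-549\sigma)/640$. This is a positive multiple of $(1,\psi(\sigma))$, where
$$
\psi(\sigma)=\frac{273-549\sigma}{179+273\sigma}.
$$
The turn of nodes 1 and 2 sends $(1,\tau)$ to a positive multiple of $-(1,\max\{\tau,-64\tau/27\})$.

Put $N=M-1$. For $j\le N$, let $t_j\le T/4$ be the first time after the $j$th rest. Then $z_{t_j}$ is a positive multiple of $(1,\tau_j)$, where
$$
\tau_1=\psi(\sigma),\qquad\tau_{j+1}=f(\tau_j),\qquad f(\tau)=\psi(\max\{\tau,-64\tau/27\}).
$$

**Lemma 10.** *Every pattern of strict signs of $(\tau_1,\dots,\tau_N)$ occurs for some $\sigma\in[0,1.5]$.*

*Proof.* The function $\psi$ is decreasing on $[0,\infty)$, with $\psi(0)>1.5$ and $\psi(1.5)<-0.9$. Hence $f(0)>1.5$, while $f(-0.9)$ and $f(1.5)$ are below $-0.9$. By continuity, the images of $[-0.9,0]$ and $[0,1.5]$ under $f$ both contain $[-0.9,1.5]$.

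Choose $\tau_{N+1}$ in this interval, and take successive preimages in the prescribed halves. None of them is zero, because $f(0)>1.5$. Finally, choose $\sigma\in[0,1.5]$ with $\psi(\sigma)=\tau_1$. ∎

### C.4 Proof of Theorem 5

Fix a finite set $\Sigma$ of values of $\sigma$ realizing all sign patterns. We build one LP for each $j\le N$. Each choice below is made for all $j\le N$, $\sigma\in\Sigma$ and $t\le T$ at once.

**Step 1: reading the bit.** Add a free primal node $o$ with input $1$, so that $\bar o_t=t+2$. Add a free dual node with input $2\bar o_t-3-2t_j$, whose value is $t^2-2t_jt$. We can then add a free primal *readout* node with input
$$
-\Gamma(t-t_j)^2-z_{t,2}. \tag{16}
$$
For large $\Gamma$, this input is strictly positive if $t=t_j$ and $\tau_j<0$, and strictly negative otherwise. Now fix $\Gamma$ and all inhibition coefficients.

**Step 2: encoding $\sigma$ in $\omega$.** For $\Gamma_0\ge6$, put $\omega_\sigma=(1-\sigma/\Gamma_0)^{-1}$. Add two nonnegative primal nodes $e,e'$ at the front of the cascade, with initial values $\Gamma_0,1$ and constant inputs $-\Gamma_0,-2$. At weight $\omega_\sigma$, their trajectories are $(\Gamma_0,\sigma,0,0,\dots)$ and $(1,0,0,\dots)$.

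The input $(\bar e'_t,\ \Gamma_0\bar e'_t-\bar e_t)$ to $z$ is then exactly the external input required in C.3, for every $\Gamma_0$. As $\Gamma_0\to\infty$, we have $\omega_\sigma\to1$, so all other nodes tend to the trajectories analyzed above. Fix $\Gamma_0$ large enough to preserve the strict signs in (16).

**Step 3: passing to an LP.** Every block matrix has norm at most $1/\sqrt2$. Apply Lemma 8 with $\eta=3/4$ and small $\delta$. This gives $\|K\|_2<1$ and again preserves the signs.

By (1), the reduced cost of the readout variable is a negative multiple of its increment. It is therefore negative if $t=t_j$ and $\tau_j<0$, and positive otherwise.

**Step 4: the termination test.** Multiplying $(c,q,\ell,u)$ by a positive factor multiplies the iterates by that factor. Choose it so small that both residuals and both objective values always have magnitude below $\varepsilon_{\rm tol}/2$.

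Now give the readout variable a lower bound $-\Gamma_1$ that it never reaches. The iterates do not change, and the residuals do not increase. The dual objective $D$ decreases by $\Gamma_1$ times the positive part of the readout's reduced cost.

If that reduced cost is negative, the test passes. If it is positive, then $|D-c^\top x|/(1+|D|+|c^\top x|)\to1$ as $\Gamma_1\to\infty$, so the test fails for large $\Gamma_1$. Thus, on the $j$th LP,
$$
u_{3/4,\omega_\sigma}=\begin{cases}t_j\le T/4&\text{if }\tau_j<0,\\T&\text{if }\tau_j>0.\end{cases}
$$
By Lemma 10, the $N$ LPs are widely shattered.

**Step 5: solvability and size.** For each existing row, add two nonnegative variables with coefficients $\pm\delta'$ in that row and cost $\Gamma_2$. For each existing variable $x_i$, add the two rows $\pm\delta'x_i\ge-\Gamma_2$. The LP is now feasible and bounded.

Choose $\delta'$ small enough that $\|K\|_2\le1$. Then choose $\Gamma_2$ so large that, through time $T$, the new rows are slack at both $x_t$ and $\bar x_t$, and the new reduced costs are positive. All new primal and dual coordinates remain zero. They contribute nothing to the residuals or objectives, so the termination times do not change.

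Besides the clock, we used four gate nodes, five memory nodes, three nodes in Step 1 and two in Step 2. Step 5 triples the total. The size is at most $3(3r+14)=9r+42$ with the one-sided clock, and $3(4+14)=54$ with the box clock.

Finally, memory node 3 is positive during each rest, and its value before projection is strictly negative whenever it is inhibited. These strict inequalities can also be preserved in Steps 2 and 3, so PDHG makes at least $N$ switches. ∎

### C.5 Step sizes above the threshold

We show that Theorem 1 fails for every $\bar\eta>1$. A block with one free primal node, one free dual node and matrix $\varphi$ has characteristic polynomial $\lambda^2+(\varphi^2-1)(2\lambda-1)$. So a small real $\lambda\ne0$ is an eigenvalue when $\varphi^2=1+\lambda^2/(1-2\lambda)$. Its eigenvector has a nonzero dual coordinate, so suitable constant inputs give $y_t=\lambda^t-1$.

Take two such blocks, for $\lambda>0$ and $-\lambda$. Feed a nonnegative primal node with the input $(1+\lambda)(-\lambda)^t-\lambda^t$. Its value before projection is $\lambda^{t+1}>0$ at even steps and $-(1+\lambda)\lambda^t<0$ at odd steps.

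By Lemma 8, for every $T$ there is a one-sided LP of size five that switches at every time $2,\dots,T$. Taking $\lambda$ and then $\delta$ small makes $\eta\|K\|_2$ arbitrarily close to $1$.
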